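\documentclass[12pt,twoside]{article}
\usepackage{latexsym,amsmath,amssymb,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newenvironment{keywords}{\centerline{\bf\small
Keywords}\vspace{-1ex}\begin{quote}\small}{\par\end{quote}\vskip 1ex}
\newcommand{\qed}{\hspace*{\fill}\rule{1.4ex}{1.4ex}\par\medskip}
\newcommand{\eoe}{\hspace*{\fill}$\diamondsuit$}
\renewcommand{\P}{{\rm P}}
\newcommand{\E}{{\bf E}}
\newcommand{\uP}{{\overline\P}}
\newcommand{\lP}{{\underline\P}}
\newcommand{\uE}{{\overline\E}}
\newcommand{\lE}{{\underline\E}}
\newcommand{\giv}{{\,|\,}}
\newcommand{\ux}{{\mathrm{X}}}
\newcommand{\us}{{\mathrm{S}}}
\newcommand{\uss}{{\mathbf{s}}}
\newcommand{\ut}{{\mathbf{t}}}
\newcommand{\ua}{{\mathbf{a}}}
\newcommand{\vt}{{\boldsymbol{\vartheta}}}
\newcommand{\mzero}{{\mathcal{M}_0}}

\begin{document}

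\title{\bf\Large A Short Proof of the Limits of Learning\\
under Prior Near-Ignorance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we consider inference about a categorical latent
variable when prior beliefs are described by a set of distributions.
Piatti, Zaffalon, Trojani and Hutter showed that a vacuous prior
expectation of a continuous function stays vacuous after updating,
provided that the likelihood is positive and continuous where the
function is extremal. Their proof rests on two auxiliary theorems
about concentrating sequences of priors. We prove the same result, in
full generality, in a few lines. The idea is to add the likelihood to
the gap between the function and its maximum. This sum is bounded away
from zero, and taking its expectation bounds the denominator in Bayes'
rule. We also derive their conditions for learning in the imprecise
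Dirichlet model from a single equivalence.
\end{abstract}

\begin{keywords}
Near-ignorance set of priors; Latent variables; Vacuous expectations;
Imprecise Dirichlet model.
\end{keywords}

\section{Introduction}\label{sec:introduction}

A statistician who knows little about a process may wish to assume as
little as possible and let the data decide. In Walley's theory
\cite{Walley1991}, weak assumptions correspond to large sets of
priors. The largest set is of no use, because updating leaves it
vacuous. Walley therefore proposed \emph{near-ignorance}, in which only
certain functions of the parameter have vacuous expectations. The
best-known instance is the \emph{imprecise Dirichlet model} (IDM)
\cite{Walley1996}, which does learn from perfectly observed categorical
data.

Does this ability survive errors of observation? Piatti, Zaffalon and
Trojani \cite{Piatti2005} found that for the IDM it does not. With
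Hutter \cite{Piatti2007,Piatti2009}, they then extended the negative
answer to all near-ignorance sets of priors. Their main theorem
\cite[Theorem~2]{Piatti2009} concerns a continuous function $f$ of the
unknown chances, whose prior upper expectation equals its maximum
$f_{\max}$. If the likelihood $L$ is positive and continuous around the
maximizers of $f$, then the posterior upper expectation is again
$f_{\max}$. The same is true of minima and lower expectations.

The original proof has two stages. A Markov-type inequality first shows
that a suitable sequence of priors concentrates on the sets
$\{f\geq f_{\max}-\delta\}$ \cite[Theorem~11]{Piatti2009}. The integrals
in Bayes' rule are then split along these sets, and their ratio is
controlled by three limits: in the index of the prior, in the residual
mass, and in $\delta$ \cite[Theorem~12]{Piatti2009}. Both stages are
carried out again for minima, the second with a further auxiliary
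function.

Our aim is to show that neither stage is needed. Put $g:=f_{\max}-f$.
The non-negative functions $L$ and $g$ have no common zero, and
compactness gives $L+g\geq c$ for a constant $c>0$. Every prior with
$\E(g)<c$ therefore satisfies
\[
  \E(g\giv\text{data})=\frac{\E(Lg)}{\E(L)}
  \leq\frac{\sup L\cdot\E(g)}{c-\E(g)}.
\]
Near-ignorance makes $\E(g)$ as small as we please, and the theorem
follows.

Some related work should be mentioned. Benavoli and Zaffalon
\cite{Benavoli2011} study near-ignorance with imperfect observations in
the one-parameter exponential family. Gong and Meng
\cite[Theorem~5.8]{Gong2021} treat the analogous inability of the
generalized Bayes rule to sharpen the vacuous probability interval of
an event. The bound on the numerator above is the familiar
$P(A\cap B)\leq P(A)$ written for functions, and it settles the matter
at once when $\inf L>0$. The theorem, however, allows $L$ to vanish
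away from the maximizers. Our contribution is to handle this through
the sum $L+g$, in place of a concentration argument. Adding
non-negative functions without a common zero is a standard device in
analysis, but we know of no earlier use of it for this theorem. The
theorems and corollaries stated below are due to Piatti et al.

Sections~\ref{sec:latent} and~\ref{sec:nearignorance} fix the setting,
and Section~\ref{sec:limits} states the results. The proofs are in the
appendix and use no result of \cite{Piatti2009}.

\section{Categorical Latent Variables}\label{sec:latent}

We adopt the model of \cite{Piatti2009}. The \emph{latent} variables
$\ux_1,\ux_2,\ldots$ take values in $\{x_1,\ldots,x_k\}$, $k\geq2$.
They are independent and identically distributed given their vector of
chances $\vt$, which lies in the compact simplex
\[
  \Theta:=\Big\{\vt\in[0,1]^k:\ \sum_{j=1}^k\vartheta_j=1\Big\}.
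\]
In place of $\ux_i$ we see a discrete or continuous \emph{manifest}
variable $\us_i$, generated from $\ux_i$ alone by a known mechanism.
Fix an observed dataset $\uss$ of length $n$, and let $\ell_{ij}$ be
the probability, or density, of the observed value of $\us_i$ given
$\ux_i=x_j$. The likelihood is
\begin{equation}\label{eq:likelihood}
  L(\vt):=\P(\uss\giv\vt)=\prod_{i=1}^n\sum_{j=1}^k\ell_{ij}\vartheta_j.
\end{equation}
We suppose that the data are possible, i.e., that for each $i$ some
$\ell_{ij}$ is positive.

The form (\ref{eq:likelihood}) is needed only for the IDM. Elsewhere
$L$ may be any bounded, non-negative, measurable function on
$\Theta$.\footnote{These are also the assumptions of
\cite[Theorem~12]{Piatti2009}. They are automatic for the polynomial
(\ref{eq:likelihood}).} We write $L_{\max}:=\sup_\Theta L$.

\section{Near-ignorance sets of priors}\label{sec:nearignorance}

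Let $\mzero$ be a non-empty set of priors on $\Theta$, and let $\E_p$
denote expectation under $p\in\mzero$. A bounded measurable function
$f$, with infimum $f_{\min}$ and supremum $f_{\max}$, has lower and
upper expectations
\[
  \lE(f):=\inf_{p\in\mzero}\E_p(f),\qquad
  \uE(f):=\sup_{p\in\mzero}\E_p(f).
\]
These are \emph{vacuous} if they equal $f_{\min}$ and $f_{\max}$,
respectively. A \emph{near-ignorance set of priors} has vacuous
expectations for some functions of interest, though not for all
functions. Such sets are usually taken to be closed and convex, but we
need neither property.

The posterior bounds $\lE(f\giv\uss)$ and $\uE(f\giv\uss)$ are the
infimum and the supremum of
\[
  \E_p(f\giv\uss):=\frac{\E_p(Lf)}{\E_p(L)}
\]
over the priors $p\in\mzero$ with $\E_p(L)>0$.\footnote{The likelihood
(\ref{eq:likelihood}) is positive in the interior of $\Theta$, so for
it this proviso excludes no prior density.}

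The IDM with parameter $s>0$ uses the Dirichlet densities
\[
  dir_{s,\ut}(\vt)\propto\prod_{j=1}^k\vartheta_j^{st_j-1},\qquad
  \ut\in\mathcal{T}:=\{\ut\in\Theta:\ t_j>0\text{ for all }j\}.
\]
We denote their expectations by $\E_\ut$. For a vector $\ua$ of
non-negative integers with sum $m$, put
$\vt^\ua:=\prod_j\vartheta_j^{a_j}$. The Dirichlet moments are
\cite[Chapter~49]{Kotz}
\begin{equation}\label{eq:moments}
  \E_\ut(\vt^\ua)=\frac{\prod_{j=1}^k(st_j)_{a_j}}{(s)_m},
\end{equation}
where $(y)_r:=y(y+1)\cdots(y+r-1)$ and $(y)_0:=1$. In particular,
$\E_\ut(\vartheta_j)=t_j$.

\section{Limits of Learning under Prior Near-Ignorance}\label{sec:limits}

We state the main theorem first, then specialize it to prediction, and
finally turn to the IDM.

\subsection{General parametric inference}

The following is Theorem~2 of \cite{Piatti2009}, together with the
weaker hypothesis given there in a footnote.

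\begin{thm}\label{thm:main}
Let $f$ be a continuous function on $\Theta$ and let $\mzero$ be a set
of priors.
\begin{enumerate}
\item Suppose that $L$ is positive and continuous at every maximizer of
$f$. If $\uE(f)=f_{\max}$, then $\uE(f\giv\uss)=f_{\max}$.
\item Suppose that $L$ is positive and continuous at every minimizer of
$f$. If $\lE(f)=f_{\min}$, then $\lE(f\giv\uss)=f_{\min}$.
\end{enumerate}
In the first statement, the supposition on $L$ may be replaced by
\begin{equation}\label{eq:weak}
  \lim_{\delta\downarrow0}\,
  \inf\{L(\vt):\ f(\vt)\geq f_{\max}-\delta\}>0,
\end{equation}
and in the second by the same condition with
$f(\vt)\leq f_{\min}+\delta$.
\end{thm}

\begin{cor}\label{cor:positive}
If $L$ is positive and continuous on all of $\Theta$, then every
continuous function with vacuous prior expectations has vacuous
posterior expectations.
\end{cor}

The proof depends on one constant, $c:=\inf_\Theta(L+g)$, where
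$g=f_{\max}-f$ for upper expectations and $g=f-f_{\min}$ for lower
ones. We illustrate it with the diagnostic test of \cite{Piatti2009}.

\begin{exmp}\label{exmp:test}\rm
Let $f(\vartheta)=\vartheta$ be the prevalence of a disease, and let
its prior expectations be vacuous. A test has false positive rate
$\varepsilon_1<1$ and false negative rate $\varepsilon_2<1$. One
positive result gives
\[
  L(\vartheta)=(1-\varepsilon_2)\vartheta+\varepsilon_1(1-\vartheta).
\]
For the upper expectation, $g=1-\vartheta$ and $c=1-\varepsilon_2$.
This expectation thus stays at $1$, even when $\varepsilon_1=0$ and $L$
has a zero. For the lower expectation, $g=\vartheta$ and
$c=\varepsilon_1$, so any positive $\varepsilon_1$ keeps it at $0$. If
$\varepsilon_1=0$, the constant vanishes and learning can occur: the
IDM gives $\lE(f\giv\uss)=1/(1+s)$.\eoe
\end{exmp}

\subsection{A special case: predictive probabilities}

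Let $\mathbf{x}'$ be a sequence of $n'\geq1$ future latent outcomes, in
which $x_j$ occurs $n'_j$ times. Its probability is the expectation of
$f(\vt)=\prod_j\vartheta_j^{n'_j}$. This continuous function has
minimum $0$ and is maximized at the relative frequencies of
$\mathbf{x}'$. Corollary~\ref{cor:positive} therefore takes the
following form \cite[Corollary~6]{Piatti2009}.

\begin{cor}\label{cor:predictive}
Let $L$ be positive and continuous on $\Theta$. If
$\lP(\mathbf{x}')=0$ and $\uP(\mathbf{x}')=\prod_j(n'_j/n')^{n'_j}$,
then $\lP(\mathbf{x}'\giv\uss)$ and $\uP(\mathbf{x}'\giv\uss)$ have
these same values.
\end{cor}

\subsection{Predicting the next outcome with the IDM}

For the IDM one can say exactly when something is learned about the
next outcome. This is Theorem~7 of \cite{Piatti2009}, which extends a
result of \cite{Piatti2005}. In their terminology,
$(\ell_{i1},\ldots,\ell_{ik})$ is the row of the \emph{emission matrix}
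of $\us_i$ selected by the observation.

\begin{thm}\label{thm:idm}
Let $\mzero$ be the set of priors of the IDM, and fix an outcome $x_j$.
\begin{enumerate}
\item If all the $\ell_{ir}$ are positive, then
$\lP(\ux_{n+1}=x_j\giv\uss)=0$ and $\uP(\ux_{n+1}=x_j\giv\uss)=1$.
\item $\uP(\ux_{n+1}=x_j\giv\uss)<1$ if and only if $\ell_{ij}=0$ for
some $i$.
\item $\lP(\ux_{n+1}=x_j\giv\uss)>0$ if and only if, for some $i$,
$\ell_{ij}>0$ and $\ell_{ir}=0$ for all $r\neq j$.
\end{enumerate}
\end{thm}

In words, the upper probability of an outcome moves when some
observation rules that outcome out, and its lower probability moves
when some observation rules out all the others.

\section{Conclusions}

We have reduced the main theorem of \cite{Piatti2009} to taking the
expectation of the pointwise inequality $L+g\geq c$. The argument never
asks where a prior puts its mass, and it uses the topology of $\Theta$
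only to check that $c$ is positive.

The resulting estimate also bears on the suggestion in
\cite{Piatti2009} to restore learning by discarding the most extreme
priors. If the reduced set has $\uE(f)=f_{\max}-\eta$ with $\eta<c$,
then inequality (\ref{eq:key}) below gives
$\uE(f\giv\uss)\geq f_{\max}-L_{\max}\eta/(c-\eta)$. For a fixed
dataset, a small retreat from near-ignorance thus permits only a
proportionally small amount of learning.

\appendix

\section{Proofs of the main results}

\noindent{\bf Proof of Theorem~\ref{thm:main}.}
The second statement is the first applied to $-f$, so we prove the
first. Put $g:=f_{\max}-f\geq0$ and $c:=\inf_\Theta(L+g)$.

We have $c>0$. Otherwise $L$ and $g$ both tend to $0$ along some
sequence in $\Theta$, which by compactness we may take to converge. Its
limit is a maximizer of $f$, since $g$ is continuous. Hence $L$ is
continuous and positive at the limit, contradicting $L\to0$. If
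(\ref{eq:weak}) is assumed instead, then $L\geq b$ on $\{g\leq\delta\}$
for some $b,\delta>0$, and $c\geq\min(b,\delta)>0$.

For each $p\in\mzero$ with $\E_p(g)<c$, we have
$\E_p(L)\geq c-\E_p(g)>0$, and so
\begin{equation}\label{eq:key}
  0\leq f_{\max}-\E_p(f\giv\uss)=\frac{\E_p(Lg)}{\E_p(L)}
  \leq\frac{L_{\max}\,\E_p(g)}{c-\E_p(g)}.
\end{equation}
The assumption $\uE(f)=f_{\max}$ says that
$\inf_{p\in\mzero}\E_p(g)=0$. The right-hand side can therefore be made
arbitrarily small, and $\uE(f\giv\uss)=f_{\max}$.
\qed

Corollaries~\ref{cor:positive} and~\ref{cor:predictive} are special
cases of the theorem.

\begin{rem}\rm
For the likelihood (\ref{eq:likelihood}), the second paragraph of the
proof reduces to noting that $L+g$ is a positive continuous function on
a compact set. In general, $c>0$ is equivalent to (\ref{eq:weak}): one
implication was shown above, and the other holds because
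$L\geq c-\delta$ on $\{g\leq\delta\}$. The third paragraph uses only
that $\E_p$ is linear and monotone, with $\E_p(1)=1$. Whenever $c>0$,
the conclusion thus holds for bounded measurable $f$ on any parameter
space, and for finitely additive priors as well.
\end{rem}

The next proof keeps the mixture representation of the posterior and
the boundary limits used in \cite{Piatti2009}. The saving comes from
treating upper and lower probabilities together.

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:idm}.}
For a non-empty proper subset $A$ of $\{1,\ldots,k\}$, write
$\vartheta_A:=\sum_{r\in A}\vartheta_r$, and define $t_A$ and $a_A$ in
the same way. We claim that
\begin{equation}\label{eq:claim}
  \uE(\vartheta_A\giv\uss)=1\iff
  \text{for each $i$ there is $r\in A$ with $\ell_{ir}>0$.}
\end{equation}
Taking $A=\{j\}$ gives the second statement. Taking
$A=\{r:r\neq j\}$ gives the third, because then
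$\lE(\vartheta_j\giv\uss)=1-\uE(\vartheta_A\giv\uss)$, and no row
$(\ell_{i1},\ldots,\ell_{ik})$ is zero. The first statement follows
from the other two.

To prove the claim, expand (\ref{eq:likelihood}) as
$L=\sum_\ua w_\ua\vt^\ua$, a sum of monomials of degree $n$ with
coefficients $w_\ua>0$. The right-hand side of (\ref{eq:claim}) holds
exactly when one of these monomials has $a_A=n$.

Suppose that none has. The posterior of $dir_{s,\ut}$ is a mixture of
the Dirichlet densities proportional to $\vt^\ua\,dir_{s,\ut}(\vt)$.
Under each of them, $\vartheta_A$ has mean
\[
  \frac{a_A+st_A}{n+s}\leq\frac{n-1+s}{n+s}.
\]
This bound does not depend on $\ut$, so $\uE(\vartheta_A\giv\uss)<1$.

Suppose now that some monomial has $a_A=n$, so that $a_r=0$ outside
$A$. Let $\ut\in\mathcal{T}$ tend to the uniform distribution on $A$.
Then $t_A\to1$, while $\E_\ut(\vt^\ua)$ has a positive limit by
(\ref{eq:moments}). Hence
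\[
  0\leq1-\E_\ut(\vartheta_A\giv\uss)
  =\frac{\E_\ut\big(L\,(1-\vartheta_A)\big)}{\E_\ut(L)}
  \leq\frac{L_{\max}\,(1-t_A)}{w_\ua\,\E_\ut(\vt^\ua)}\longrightarrow0,
\]
and $\uE(\vartheta_A\giv\uss)=1$.
\qed

\end{document}
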